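\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{\bf Necessary and Sufficient Conditions for Semiparametric Identifiability of the
Complier Average Causal Effect with Nonignorable Missing Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many randomized trials some subjects do not take the assigned treatment, and some outcomes are
lost for reasons related to their values. When the response probability is an unspecified function
of the outcome, earlier work identified the complier average causal effect in exponential families
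by assuming that a certain map of the parameters is one-to-one. We replace this assumption by a
classification of all regular exponential families. Under two-sided noncompliance, the effect is
globally identifiable at almost every parameter value if and only if the family has dimension at
most two, or has dimension three and a variance function of a special form, or has an outcome mean
that is affine in the natural parameter and the cumulant function. For the normal, lognormal, Gamma
and Beta families and all their regular extensions, only the first case can occur. We obtain the
same classification, one dimension lower, under one-sided noncompliance, and an exact pointwise
condition for models with shared nuisance parameters. Finally, we remove the exponential family
assumption. For analytic families we give a criterion based on the scores at three parameter values,
and it identifies models with arbitrarily many parameters.

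\bigskip
\noindent{\bfseries Key Words:} Causal inference; Exponential family; Global identifiability;
Missing not at random; Noncompliance; Variance function.
\end{abstract}

\section{Introduction}

Random assignment justifies a comparison of treatment arms, but two common complications weaken it.
Subjects may take a treatment other than the assigned one, and their outcomes may go unrecorded.
With noncompliance alone, the instrumental variable assumptions identify the complier average causal
effect ($CACE$; Angrist et al., 1996). With missing outcomes as well, the answer depends on the
missing data mechanism. Frangakis and Rubin (1999) treated latent ignorable missingness. Chen et
al.\ (2009) and Imai (2009) treated discrete outcomes under the outcome-dependent nonignorable (ODN)
mechanism, in which response depends on the outcome itself. Zuo et al.\ (2026) searched over missing
data mechanisms and characterized those that identify $CACE$ without auxiliary information.

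For continuous outcomes under ODN, Chen et al.\ (2014) assumed an exponential family with $K$
sufficient statistics and left the response probability unspecified. Their Theorem 1 identifies a
vector $\eta$ of contrasts between strata, and concludes that $CACE$ is identifiable if the map from
the parameters to $\eta$ is one-to-one. They inverted this map for homoskedastic normal and
exponential outcomes, and observed by counting equations that free parameters in each stratum
require $K\le 3$. This does not say which families are identifiable, or whether $CACE$ can be
identifiable when the parameters are not.

The compliance strata act as a shadow variable with at most four values, so the literature on shadow
variables is also relevant. Tang et al.\ (2003) and Zhao and Shao (2015) gave identifying conditions
for regression models with an unspecified mechanism. Miao et al.\ (2015) gave an abstract necessary
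and sufficient condition in terms of density ratios, and verified it for location-scale models with
a continuous shadow variable. Guo et al.\ (2023) gave a Jacobian rank condition for exponential
families in a related model. Beppu and Morikawa (2023) pointed out that the usual completeness
condition can fail for a categorical shadow variable, and restricted the response model instead.
We know of no earlier result that determines which exponential families are globally identifiable
from a given number of strata.

In this paper we solve that problem for regular exponential families, both for the parameters and
for $CACE$. The delicate case is the one with as many equations as unknowns. There the Jacobian is
nonsingular almost everywhere, and yet for the standard continuous families global identifiability
fails on an open set. We then treat general analytic families, and find that full exponential
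families need the largest number of strata for their dimension.

Section 2 gives the notation and assumptions. Section 3 states the identifiability results, and
Section 4 gives examples. Section 5 is a discussion, and the proofs are in the Appendices.

\section{Notation and Assumptions}

Let $Z$ be the binary assignment, $D$ the binary treatment received, $Y$ the outcome, and $R$ the
indicator that $Y$ is observed. Write $D(z)$, $Y(z)$ and $R(z)$ for the potential values. The
compliance status $U$ is $a$, $c$ or $n$ when $(D(1),D(0))$ is $(1,1)$, $(1,0)$ or $(0,0)$. Put
$\xi=P(Z=1)$, $\omega_u=P(U=u)$ and
$$
CACE=E\{Y(1)-Y(0)\mid U=c\}.
$$
The first six assumptions are those of Chen et al.\ (2014), with positivity made explicit.

\begin{description}
\item[Assumption 1 (SUTVA):] The potential values are well defined, and
$(D,Y,R)=(D(Z),Y(Z),R(Z))$.
\item[Assumption 2 (Randomization):] $Z$ is independent of the potential values, and $0<\xi<1$.
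\item[Assumption 3 (Monotonicity):] $D(1)\ge D(0)$.
\item[Assumption 4 (Relevance):] $\omega_c>0$.
\item[Assumption 5 (Compound exclusion restrictions):] Given $U=a$, and given $U=n$, the law of
$(Y(z),R(z))$ does not depend on $z$.
\item[Assumption 6 (ODN):] $P(R=1\mid Y=y,Z,D,U)=\rho(y)$ for an unknown function with
$0<\rho\le1$.
\end{description}

The model involves $J$ outcome densities. We write $f_1$ and $f_2$ for those of the compliers under
treatment and control, and $f_3,\dots,f_J$ for those of the noncomplier types that have positive
probability. Thus $J=4$ under two-sided noncompliance, $J=3$ under one-sided noncompliance, and
$J=2$ under full compliance. We call $s=1,\dots,J$ the strata. The sample space $\cY\subset\RR$ is
an open interval with Lebesgue measure, or a discrete set with counting measure.

\begin{description}
\item[Assumption 7 (Outcome model):] $f_s(y)=f(y;\theta_s)$, where $\theta_s$ lies in an open
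connected set $\Theta\subset\RR^d$. Each $f(\cdot;\theta)$ is positive and continuous on $\cY$ and
has a finite mean $m(\theta)$. Distinct parameters give distinct densities.
\end{description}

Put $\ell=\log f$ and $\bt=(\theta_1,\dots,\theta_J)$, so that $CACE=m(\theta_1)-m(\theta_2)$.
The following lemma adapts the density ratio criterion of Miao et al.\ (2015, Theorem 2) to our
setting. Its proof is in Appendix A.

\begin{lemma}\label{lem:equiv}
Under Assumptions 1 to 7, there exist mechanisms $\rho$ and $\tilde\rho$ for which $(\bt,\rho)$ and
$(\tilde\bt,\tilde\rho)$ give the same observed law if and only if, for some function $\tau$,
\begin{equation}\label{eq:equiv}
\ell(y;\tilde\theta_s)-\ell(y;\theta_s)=\tau(y)\qquad(y\in\cY;\ s=1,\dots,J).
\end{equation}
The mechanisms that do so are those with $\tilde\rho=\rho e^{-\tau}$ almost everywhere.
\end{lemma}

We call $\bt$ and $\tilde\bt$ \emph{equivalent} if \eqref{eq:equiv} holds. A function of the
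parameters is \emph{identifiable at} $\bt$ if it is constant on the equivalence class of $\bt$.
This means that the observed law determines it whatever the true mechanism is. It is
\emph{generically identifiable} if this holds for Lebesgue almost every $\bt\in\Theta^J$. Both
notions are global, because $\tilde\bt$ ranges over all of $\Theta^J$. Wherever $\bt$ is
identifiable, so are $\rho$ and $CACE$.

\section{Semiparametric Identifiability}

We first classify the exponential families. We then consider strata that share nuisance parameters,
and finally families that need not be exponential.

\subsection{Exponential Families}

\begin{description}
\item[Assumption 8 (Regular exponential family):] We have $d=K$ and
$$
f(y;\theta)=h(y)\exp\{\theta\cdot T(y)-A(\theta)\},
$$
where $h>0$ and $T=(T_1,\dots,T_K)$ are continuous, $1,T_1,\dots,T_K$ are linearly independent, and
$\Theta=\{\theta:\int he^{\theta\cdot T}<\infty\}$ is open.
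\end{description}

In this case two points are equivalent exactly when they have the same value of
$$
\eta(\bt)=\big(\theta_s-\theta_1,\ A(\theta_s)-A(\theta_1)\big)_{s=2,\dots,J}.
$$
For $J=4$ this is the vector of Chen et al.\ (2014), up to an invertible linear map.

Let $\mu(\theta)=E_\theta T$, let $M=\mu(\Theta)$, and let $V(\mu)$ be the covariance matrix of $T$
as a function of its mean. The classification uses two conditions.
\begin{description}
\item[Condition V:] For every $v\in\RR^K$, the function $q_v(\mu)=v^\top V(\mu)v$ is affine on each
slice $\{\mu\in M:v\cdot\mu=\text{constant}\}$.
\item[Condition L:] $m(\theta)=aA(\theta)+b\cdot\theta+c$ for some constants $a,c\in\RR$ and
$b\in\RR^K$.
\end{description}
Condition V always holds for $K=1$. It also holds for the simple quadratic families of Casalis
(1996), in which $V(\mu)$ is a multiple of $\mu\mu^\top$ plus an affine function of $\mu$. These
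include the multinomial family. Condition L makes $CACE$ a linear function of $\eta$, so it implies
that $CACE$ is identifiable everywhere.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1 to 8 hold. Then $CACE$ is generically identifiable if and only if
$$
K\le J-2,\qquad\text{or}\qquad K=J-1\text{ and Condition V holds},\qquad\text{or}\qquad
\text{Condition L holds}.
$$
More precisely:
\begin{enumerate}
\item[(a)] If $K\le J-2$, then $\bt$ is generically identifiable.
\item[(b)] If $K=J-1$ and Condition V holds, then $\bt$ is identifiable wherever
$\mu(\theta_1),\dots,\mu(\theta_J)$ are affinely independent, and hence generically.
\item[(c)] If $K=J-1$ and Condition V fails, then $\bt$ is not identifiable at any point of some
nonempty open set. The same is true of $CACE$ unless Condition L holds.
\item[(d)] If $K\ge J$, then at almost every point $\bt$ is not identifiable, even locally. The same
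is true of $CACE$ unless Condition L holds.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. In part (c) the Jacobian of $\eta$ is nonsingular almost everywhere, so
neither a count of equations nor a generic rank calculation detects the failure. The map $\eta$
folds along its singular set, and points on opposite sides of the fold are equivalent.

For the usual continuous models both conditions fail, and dimension alone decides the question.
We prove this in Appendix C.

\begin{corollary}\label{cor:cont}
Under Assumptions 1 to 8, let $\cY$ be an interval and $K\ge2$. Suppose that $T_1$ is strictly
monotone and that $T_2$ is a strictly convex or strictly concave function of $T_1$. Then Conditions
V and L both fail. Hence $CACE$ is generically identifiable if and only if $K\le J-2$.
\end{corollary}

The corollary covers the two-parameter normal, lognormal, Gamma and Beta families, and every regular
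family obtained from them by changing $h$ or adding sufficient statistics. Table~\ref{tb:summary}
summarizes the conclusion. In particular, for the regular polynomial families $T=(y,\dots,y^K)$ with
$J=4$, the exact threshold is $K\le2$, whereas the counting condition of Chen et al.\ (2014) allows
$K=3$.

\begin{table}[ht]
\centering
\caption{Identifiability of $CACE$ for the families in Corollary \ref{cor:cont}}\label{tb:summary}
\begin{tabular}{llll}\hline
Noncompliance & $K=2$ & $K=3$ & $K\ge4$\\ \hline
Two-sided & holds a.e. & fails on an open set & fails a.e.\\
One-sided & fails on an open set & fails a.e. & fails a.e.\\ \hline
\end{tabular}
\end{table}

\subsection{Shared Nuisance Parameters}

A model with a common variance or a common rate is a null subset of $\Theta^J$, so it needs a
separate result. For such models we can decide identifiability at every point. The proof is in
Appendix D.

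\begin{theorem}\label{thm:shared}
Under Assumptions 1 to 8, let $\cY$ be an interval and let $T_1$ be strictly monotone. Suppose that
no nonzero linear combination of $1,T_1,\dots,T_K$ has more than $K$ zeros. If
$\theta_s=(\beta_s,\gamma)$ with a common $\gamma\in\RR^{K-1}$, then $\bt$ is identifiable if and
only if $\beta_1,\dots,\beta_J$ take at least $K+1$ distinct values.
\end{theorem}

Every point equivalent to such a $\bt$ again has a common $\gamma$. The theorem therefore holds
whether or not the analyst imposes this restriction. With $K=2$ it gives the exact condition, three
distinct $\beta_s$, for normal and lognormal outcomes with a common $\sigma^2$ and for Gamma outcomes
with a common rate; compare Chen et al.\ (2014, Appendix C) and Zhao and Shao (2015). With $K=3$ and
$J=4$ it allows two unknown shared parameters, for example with $T=(y,y^2,y^3)$ on a bounded
interval.

\subsection{General Analytic Families}

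We now replace Assumption 8 by a weaker one.

\begin{description}
\item[Assumption 9 (Analytic family):] For each $y$, $\ell(y;\theta)$ is real analytic in $\theta$.
For each $\theta$, the $d$ scores $\partial\ell(\cdot;\theta)/\partial\theta^{(i)}$ are linearly
independent functions on $\cY$.
\end{description}

Let $S(\theta)$ be the linear span of the scores at $\theta$, and define
$$
\kappa=\min\{j: S(\theta_1)\cap\dots\cap S(\theta_j)=\{0\}\text{ for some }
\theta_1,\dots,\theta_j\in\Theta\}.
$$
One choice of parameter values is enough to bound $\kappa$ from above. For a function $\tau$, let
$N_\tau$ be the set of $\theta$ for which $e^\tau f(\cdot;\theta)$ is again a member of the family.
We call $\tau\ne0$ a \emph{period} if $N_\tau$ has positive measure.

\begin{theorem}\label{thm:analytic}
Suppose that Assumptions 1 to 7 and 9 hold.
\begin{enumerate}
\item[(a)] We have $2\le\kappa\le d+1$. If $d\ge2$ and the spaces $S(\theta)$ together span a space
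of dimension greater than $d+1$, then $\kappa\le d$.
\item[(b)] If $\kappa<J$, then $\bt$ is generically identifiable if and only if there is no period.
\item[(c)] If $\kappa>J$, then at almost every point $\bt$ is not identifiable.
\item[(d)] There is no period if $\theta\mapsto S(\theta)$ is one-to-one. There is also none if the
family is a subfamily of a regular exponential family, with natural parameter $p(\theta)$ analytic
in $\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix E. Under Assumption 8, $S(\theta)$ consists of the affine functions of $T$
that vanish at $\mu(\theta)$, so $\kappa=d+1$. Full exponential families thus attain the largest
possible value. Parts (a) and (b) give the following consequence.

\begin{corollary}\label{cor:analytic}
Suppose that Assumptions 1 to 7 and 9 hold, that noncompliance is two-sided, and that there is no
period. Then $CACE$ is generically identifiable if some three score spaces intersect in $\{0\}$.
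This is always so when $d\le2$, and it is so when $d=3$ and the scores span more than four
dimensions.
\end{corollary}

By Theorem \ref{thm:analytic}(d), the corollary applies to analytic curved subfamilies of regular
exponential families, whatever the number of sufficient statistics.

\section{Examples}

The first example shows that an exceptional set is unavoidable in Theorem \ref{thm:main}(a). It uses
the symmetry of the normal-logistic model noted by Wang et al.\ (2014) and Miao et al.\ (2016).

\begin{example}[Heteroskedastic normal outcomes]
The ratio of the $N(\sigma^2,\sigma^2)$ density to the $N(-\sigma^2,\sigma^2)$ density is $e^{2y}$
for every $\sigma^2$. By Lemma \ref{lem:equiv}, the two models
$$
f_s=N(-s,s),\quad\rho(y)=\frac{e^{2y}}{1+e^{2y}}
\qquad\text{and}\qquad
\tilde f_s=N(s,s),\quad\tilde\rho(y)=\frac1{1+e^{2y}}\qquad(s=1,\dots,4)
$$
give the same observed law. The four means are distinct, as are the four variances, but $CACE$ is
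$1$ in the first model and $-1$ in the second. Chen et al.\ (2014) remarked that their one-to-one
condition can be verified for heteroskedastic normal outcomes. By Table \ref{tb:summary}, the
correct statement is that identifiability holds almost everywhere under two-sided noncompliance,
and fails on an open set under one-sided noncompliance.
\end{example}

The second example shows that there is no bound on the dimension outside exponential families.
Densities of this type were used by Gallant and Nychka (1987) to approximate general densities.

\begin{example}[Polynomial times normal]
Fix any $k\ge1$, and let
$$
f(y;\theta)\propto P(y)\exp(\beta_1y+\beta_2y^2),\qquad y\in\RR,
$$
where $\beta_2<0$ and $P$ is a positive monic polynomial of degree $2k$. Each stratum has its own
$(P,\beta_1,\beta_2)$. The parameter space is open and convex, and $d=2k+2$. The scores are the
centered versions of $y$, $y^2$ and $y^i/P$ for $0\le i<2k$. By polynomial division,
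$$
S(\theta)=\{Q/P:\ \deg Q\le2k+2,\ E_\theta(Q/P)=0\},
$$
which has dimension $d$.

For fixed $P$ we have a regular exponential family in $(\beta_1,\beta_2)$, so these two parameters
map one-to-one onto an open set of moment vectors $(EY,EY^2)$. Choose three parameter values with
noncollinear moment vectors and with $P_1$ and $P_2$ coprime. A function in the first two score
spaces is a polynomial of degree at most two. If it has mean zero under all three laws, it is zero.
Thus $\kappa\le3$.

Next, $S(\theta)$ determines $P$ as its least common denominator. It determines $(EY,EY^2)$ because
it contains $y-EY$ and $y^2-EY^2$. Hence it determines $\theta$, and there is no period. By Corollary
\ref{cor:analytic}, $CACE$ is generically identifiable under two-sided noncompliance for every fixed
$k$.
\end{example}

\section{Discussion}

Theorem \ref{thm:main} decides generic identifiability of $CACE$ for every regular exponential
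family, and Theorem \ref{thm:analytic} extends the positive results to analytic families. The results
also bear on the two-step estimator of Chen et al.\ (2014). Its second step uses the law of $(Z,D)$
given $Y$ and $R=1$, which determines exactly the equivalence class of $\bt$. On the open set in
Theorem \ref{thm:main}(c), its population criterion therefore has more than one maximizer. By Lemma
\ref{lem:equiv}, the full likelihood cannot remove this ambiguity for all mechanisms.

The negative results in Theorem \ref{thm:main} do not need a special $\rho$. The equivalent points
in the proof can be taken arbitrarily close to each other. Hence $\rho e^{-\tau}\le1$ for any
mechanism with $\rho\le(1-\epsilon)e^{-\epsilon|T|}$, where the open set in part (c) may depend on
$\epsilon>0$. For bounded $T$ this covers every $\rho$ bounded away from one. Restricting the
mechanism can change the answer. If all mechanisms are assumed to be bounded away from zero, then
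$\tau$ must be bounded, which forces $\tau=0$ in families such as the normal. Morikawa et al.\ (2026)
use a tail argument of this kind for a different purpose.

We have not classified the boundary case $\kappa=J$ outside regular exponential families. Nor have we
studied the precision of estimation near the exceptional sets.

\section*{Appendices}

We use repeatedly that a real analytic function on a connected open set is either identically zero
or nonzero almost everywhere.

\subsection*{Appendix A: Proof of Lemma \ref{lem:equiv}}

The law of $(Z,D)$ determines $\xi$, $\omega_a=P(D=1\mid Z=0)$ and $\omega_n=P(D=0\mid Z=1)$. Write
$f_a$ and $f_n$ for the noncomplier densities. Given $Z=z$, the subdensity of $Y$ on
$\{D=d,R=1\}$ is
$$
\omega_a\rho f_a,\qquad\omega_n\rho f_n,\qquad
\omega_a\rho f_a+\omega_c\rho f_1,\qquad\omega_n\rho f_n+\omega_c\rho f_2
$$
for $(z,d)=(0,1),(1,0),(1,1),(0,0)$, respectively. The probabilities of the cells with $R=0$ follow
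by subtraction. So the observed law determines, and is determined by, $\xi$, the $\omega_u$ and the
products $\rho f_1,\dots,\rho f_J$. Every choice of $\xi$, $\omega_u$, $f_s$ and $\rho$ comes from a
model: draw $U$, then the $Y(z)$ given $U$, then $R(z)$ with success probability $\rho(Y(z))$, and
draw $Z$ independently.

If $\rho f_s=\tilde\rho\tilde f_s$ for all $s$, the continuous functions $\tilde f_s/f_s$ all equal
$\rho/\tilde\rho$ almost everywhere. This gives \eqref{eq:equiv} and $\tilde\rho=\rho e^{-\tau}$.
Conversely, under \eqref{eq:equiv} any pair with $\tilde\rho=\rho e^{-\tau}$ gives equal products.
One such pair is $\rho=e^\tau/(1+e^\tau)$ and $\tilde\rho=1/(1+e^\tau)$. \qed

\subsection*{Appendix B: Proof of Theorem \ref{thm:main}}

We use the following facts about regular exponential families (Barndorff-Nielsen, 1978). The set
$\Theta$ is convex, and $A$ is analytic on it with positive definite Hessian $V(\mu(\theta))$. The
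map $\mu=\nabla A$ is an analytic diffeomorphism onto $M$, and $M$ is the interior of the convex
hull of the support of $T$. By Fatou's lemma, $A$ tends to infinity at every finite boundary point of
$\Theta$. Since $E_\theta|Y|<\infty$ on $\Theta$, the function $m$ is analytic, with
$\nabla m=\mathrm{Cov}_\theta(Y,T)$. Define $B$ on $M$ by $B(\mu(\theta))=\nabla m(\theta)$.

For $t\ne0$ and $c\in\RR$, put
$$
\phi_t(\theta)=A(\theta+t)-A(\theta),\qquad
H_{t,c}=\{\theta\in\Theta\cap(\Theta-t):\phi_t(\theta)=c\}.
$$
The point $\bt$ is equivalent to a different point if and only if all the $\theta_s$ lie in one
$H_{t,c}$. The gradient $\nabla\phi_t=\mu(\theta+t)-\mu(\theta)$ has positive inner product with
$t$, so $H_{t,c}$ is a smooth hypersurface when it is nonempty. Writing $\mu_s=\mu(\theta_s)$, we
also have
\begin{equation}\label{eq:kernel}
\ker d\eta=\{(w,\dots,w):\ w\cdot(\mu_s-\mu_1)=0\text{ for all }s\}.
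\end{equation}
The derivative of $CACE$ in the direction $(w,\dots,w)$ is $w\cdot\{B(\mu_1)-B(\mu_2)\}$.

\begin{lemma}\label{lem:flat}
Under Condition V, each set $\mu(H_{t,c})$ lies in a hyperplane.
\end{lemma}

\begin{proof}
Let $H=H_{t,c}$ be nonempty. We first show that it is connected. At a point of $H$ we have
$E_\theta e^{t\cdot T-c}=1$. The variable $t\cdot T-c$ is not constant, so it takes both signs with
positive probability, under every member of the family. Put
$\bar A(\theta)=A(\theta)-c\,t\cdot\theta/|t|^2$. For every $\theta\in\Theta$,
$$
\bar A(\theta+rt)-\bar A(\theta)=\log E_\theta e^{r(t\cdot T-c)}\to\infty\qquad(r\to\pm\infty).
$$
Take a line parallel to $t$ that meets $\Theta\cap(\Theta-t)$. On it, $\bar A$ is strictly convex
and tends to infinity at both ends of its interval of finiteness. Hence
$\phi_t(\theta)-c=\bar A(\theta+t)-\bar A(\theta)$ is strictly increasing along the line and takes
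both signs, so it has exactly one zero. By the implicit function theorem, $H$ is the graph of a
continuous function over the projection of $\Theta\cap(\Theta-t)$ onto $t^\perp$. This projection is
convex, so $H$ is connected. If $K=1$, then $H$ is a point and we are done.

Let $K\ge2$, and let $\theta(r)$ be a smooth curve in $H$. At a given $r$, write $w=\dot\theta$,
$\mu=\mu(\theta)$, $V=V(\mu)$ and $\delta=\mu(\theta+t)-\mu(\theta)$. Differentiating $\phi_t=c$
twice gives
$$
\delta\cdot w=0,\qquad\delta\cdot\ddot\theta+q_w(\mu+\delta)-q_w(\mu)=0.
$$
The image curve has $\dot\mu=Vw$ and $\ddot\mu=V\ddot\theta+A'''(w,w,\cdot)$. So
$\nu=V^{-1}\delta$ is a nonzero normal vector to $\mu(H)$. The chain rule gives
$A'''(w,w,V^{-1}\delta)=\delta\cdot\nabla q_w(\mu)$, and therefore
$$
\nu\cdot\ddot\mu=-\{q_w(\mu+\delta)-q_w(\mu)-\delta\cdot\nabla q_w(\mu)\}.
$$
Since $M$ is convex and $w\cdot\delta=0$, the segment from $\mu$ to $\mu+\delta$ lies in a slice on
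which $q_w$ is affine. The right side is thus zero. So $\mu(H)$ is a connected hypersurface whose
second fundamental form vanishes. Its unit normal is then constant, and it lies in a hyperplane.
\end{proof}

\begin{lemma}\label{lem:mean}
If $K\ge2$ and Condition L fails, then $B(\mu_1)-B(\mu_2)$ and $\mu_1-\mu_2$ are linearly
independent for almost every $(\mu_1,\mu_2)\in M^2$.
\end{lemma}

\begin{proof}
The exterior product of the two vectors is analytic on $M^2$. If the conclusion fails, it vanishes
identically, and $B(\mu_1)-B(\mu_2)=a(\mu_1,\mu_2)(\mu_1-\mu_2)$ for all $\mu_1\ne\mu_2$. Summing
this identity around a nondegenerate triangle shows that its three sides have the same coefficient.
Hence any two pairs with a common point have the same coefficient; for collinear pairs, compare each
with a third pair off the line. So $a$ is constant, and $\nabla m=a\nabla A+b$. Integration gives
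Condition L.
\end{proof}

\noindent{\it Proof of (a).}
On the open set of $(\bt,t)$ with $t\ne0$ and all $\theta_s,\theta_s+t\in\Theta$, consider the
equations $\phi_t(\theta_s)=\phi_t(\theta_1)$ for $s=2,\dots,J$. Equation $s$ has a nonzero gradient
in $\theta_s$, and $\theta_s$ occurs in no other equation. The solutions therefore form a manifold
of dimension $JK+K-(J-1)<JK$. Its projection to $\Theta^J$ has measure zero and contains every point
at which $\bt$ is not identifiable.

\medskip
\noindent{\it Proof of (b).}
If $\bt$ is not identifiable, Lemma \ref{lem:flat} puts the $K+1$ points $\mu_s$ in a hyperplane, so
they are affinely dependent. This happens only on a null set, because $\mu$ is a diffeomorphism.

\medskip
\noindent{\it Proof of (c).}
We construct a fold of $\eta$ in the sense of Whitney (1955). Since Condition V fails, $K\ge2$, and
there are $v\ne0$ and a slice on which $q_v$ is not affine. Choose affinely independent points
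$\mu_1,\dots,\mu_K$ in this slice. Choose $\mu_J$ in the slice so that $q_v(\mu_J)$ differs from the
value given by affine interpolation from the first $K$ points. There is a unique $\lambda$ with
$\lambda_J=1$, $\sum_s\lambda_s=0$ and $\sum_s\lambda_s\mu_s=0$, and it satisfies
\begin{equation}\label{eq:fold}
\sum_s\lambda_sq_v(\mu_s)\ne0.
\end{equation}

If Condition L fails, we can also arrange that
\begin{equation}\label{eq:transverse}
v\cdot\{B(\mu_1)-B(\mu_2)\}\ne0.
\end{equation}
To do so, move $(\mu_1,\mu_2)$ slightly to a pair as in Lemma \ref{lem:mean}. Move $v$ slightly so
that it is orthogonal to $\mu_1-\mu_2$ and satisfies \eqref{eq:transverse}. Then project the other
$\mu_s$ onto the hyperplane through $\mu_1$ with normal $v$. Small changes preserve the affine
independence of $\mu_1,\dots,\mu_K$, and $\lambda$ changes continuously, so \eqref{eq:fold} still
holds.

Let $\bt^0$ be the point with these means. The map $\eta$ has $n=JK$ arguments and
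$(J-1)(K+1)=n$ components. By \eqref{eq:kernel}, its kernel at $\bt^0$ is spanned by
$e=(v,\dots,v)$. With $\lambda_s$ and $\mu_s$ held fixed, define
$$
g(\bt)=\sum_s\lambda_s\{A(\theta_s)-\mu_s\cdot\theta_s\}
=\sum_{s\ge2}\lambda_s\{A(\theta_s)-A(\theta_1)-\mu_s\cdot(\theta_s-\theta_1)\}.
$$
This is a nonzero linear combination of the components of $\eta$. At $\bt^0$ we have $dg=0$, and
$d^2g(e,e)\ne0$ by \eqref{eq:fold}. After an invertible linear change of its components, write
$\eta=(x,g)$ with $x\in\RR^{n-1}$. At $\bt^0$, $dx$ has rank $n-1$ and its kernel is spanned by $e$.

Let $z$ be the function $CACE$ if Condition L fails, and let $z=v\cdot\theta_1$ otherwise. In both
cases $dz(e)\ne0$, so $(x,z)$ is a coordinate system near $\bt^0=(x^0,z^0)$. In these coordinates
$g_z=0$ and $g_{zz}\ne0$ at $\bt^0$. Changing the sign of $g$ if necessary, we may assume that
$g_{zz}>0$ nearby. For a small $\epsilon>0$, continuity gives a neighborhood of $\bt^0$ on which
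$$
|z-z^0|<\epsilon,\qquad g(x,z)<\min\{g(x,z^0-\epsilon),\,g(x,z^0+\epsilon)\}.
$$
The points of this neighborhood with $g_z\ne0$ form a nonempty open set. For each of them, the
intermediate value theorem gives a $\tilde z$ on the other side of the minimum of $g(x,\cdot)$ with
$g(x,\tilde z)=g(x,z)$. The points $(x,z)$ and $(x,\tilde z)$ have the same $\eta$ and different
values of $z$.

\medskip
\noindent{\it Proof of (d).}
At almost every point the $\mu_s$ are affinely independent. There the kernel \eqref{eq:kernel} has
dimension $K-J+1$, so $d\eta$ has full rank $(J-1)(K+1)$. The equivalence class is then locally a
manifold of dimension $K-J+1\ge1$, with tangent space \eqref{eq:kernel}. On it, $CACE$ has a nonzero
derivative whenever the $J$ vectors
$$
B(\mu_1)-B(\mu_2),\quad\mu_2-\mu_1,\quad\dots,\quad\mu_J-\mu_1
$$
are linearly independent. If Condition L fails, they are independent at some point, by Lemma
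\ref{lem:mean} and because $M$ is open and $J\le K$. By analyticity they are independent almost
everywhere.

The first assertion of the theorem follows from (a) to (d), since Condition L makes $CACE$ a
function of $\eta$. \qed

\subsection*{Appendix C: Proof of Corollary \ref{cor:cont}}

Changing the sign of $T_2$ if necessary, assume that it is strictly convex in $T_1$. Fix
$y_0\in\cY$. Subtracting a supporting line at $T_1(y_0)$ from $T_2$ gives an affine function $u$ of
$T$ such that $u(y_0)=0$ and $u$ has a positive lower bound outside each neighborhood of $y_0$. For
fixed $\theta_0$ and $r\ge0$, the density proportional to $e^{-ru}f(\cdot;\theta_0)$ is in the
family.

Let $\psi$ be continuous and integrable under $\theta_0$. Its expectation under this density tends
to $\psi(y_0)$ as $r\to\infty$. Indeed, if $u\ge\epsilon$ outside a neighborhood of $y_0$, the
unnormalized integral over that region is $O(e^{-r\epsilon})$, while the normalizing constant is at
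least a positive multiple of $e^{-r\epsilon/2}$. Along this path, therefore,
\begin{equation}\label{eq:peak}
\mu\to T(y_0),\qquad V\to0,\qquad m\to y_0,\qquad\mathrm{Cov}(Y,T)\to0.
\end{equation}

Suppose that Condition L holds. Then $\mathrm{Cov}(Y,T)=a\mu+b$, so \eqref{eq:peak} gives
$aT(y_0)+b=0$ for all $y_0$. Hence $a=0$, $b=0$ and $m$ is constant, which contradicts
\eqref{eq:peak}.

Suppose that Condition V holds. Choose distinct $y_1,\dots,y_{K+2}$ such that the points $T(y_i)$
affinely span $\RR^K$. The functions $u$ show that none of these points is a convex combination of
the others. So a nonzero affine dependence $\lambda$ among them has at least two negative
coefficients. Put $w_i=|\lambda_i|$ if $\lambda_i\ne0$ and $w_i=1$ otherwise, and let
$$
x=\frac{\sum_iw_iT(y_i)}{\sum_iw_i}=\sum_i\alpha_iT(y_i),\qquad
\alpha_i=\frac{w_i+\lambda_i}{\sum_jw_j}.
$$
All the $w_i$ are positive, so $x\in M$. The $\alpha_i$ are nonnegative and sum to one, and at most
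$K$ of them are positive.

For each $i$ with $\alpha_i>0$, use \eqref{eq:peak} to choose $\mu_{ir}\in M$ with
$\mu_{ir}\to T(y_i)$ and $V(\mu_{ir})\to0$. For each $r$ there are at most $K$ such points, so they
lie in a hyperplane with some unit normal $v_r$. Condition V gives
$$
q_{v_r}\Big(\sum_i\alpha_i\mu_{ir}\Big)=\sum_i\alpha_iq_{v_r}(\mu_{ir})\to0.
$$
This is impossible, because $\sum_i\alpha_i\mu_{ir}\to x$ and $V(x)$ is positive definite. \qed

\subsection*{Appendix D: Proof of Theorem \ref{thm:shared}}

We use the following case of the variation diminishing property (Karlin, 1968). If $G$ is continuous
and has at most $K$ zeros, then $E_{(\beta,\gamma)}G(Y)$ cannot exist and equal zero for $K+1$
distinct values $b_1,\dots,b_{K+1}$ of $\beta$.

To see this, let $G$ change sign at $k\le K$ points. Choose a nonzero sum
$p=\sum_{i=1}^{k+1}c_ie^{b_iT_1}$ that vanishes at these points. As a function of $T_1$, such a sum
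has at most $k$ real zeros counted with multiplicity, by Rolle's theorem. So $p$ changes sign exactly
where $G$ does, and $\int pG\,h\exp\{\gamma\cdot(T_2,\dots,T_K)\}\ne0$. This integral is a linear
combination of the expectations, so they are not all zero.

Suppose that the $\beta_s$ take at least $K+1$ values and that \eqref{eq:equiv} holds with
$\tau\ne0$. Then $\tau$ is an affine function of $T$, so $G=e^\tau-1$ has at most $K$ zeros. It has
mean zero under every $\theta_s$, which is a contradiction.

Suppose instead that the $\beta_s$ take $j\le K$ values. Since $\Theta$ is open, we can extend them
to $K+1$ distinct values with the same $\gamma$. The corresponding mean vectors are affinely
independent, since otherwise a nonzero affine function of $T$ would have mean zero at all $K+1$
values. Consider the $j-1$ equations in $t$ which say that $A(\theta_s+t)-A(\theta_s)$ is the same
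for the $j$ distinct $\theta_s$. They hold at $t=0$, and their gradients there are linearly
independent. By the implicit function theorem, they have a manifold of solutions of dimension
$K-j+1\ge1$. Each nonzero solution gives an equivalent point different from $\bt$. \qed

\subsection*{Appendix E: Proof of Theorem \ref{thm:analytic}}

Since the scores are linearly independent, near any $\theta$ there are points $y_1,\dots,y_d$ for
which $\chi(\theta)=(\ell(y_i;\theta))_{i\le d}$ is an analytic coordinate system. Countably many
such charts cover $\Theta$.

\medskip
\noindent{\it Proof of (a).}
We first show that $\bigcap_\theta S(\theta)=\{0\}$. Let $\psi$ lie in this intersection, and write
$\psi=w(\theta)\cdot\nabla\ell(\cdot;\theta)$. Evaluation at $y_1,\dots,y_d$ shows that $w$ is an
analytic vector field. Along an integral curve,
$\ell(\cdot;\theta(r))=\ell(\cdot;\theta(0))+r\psi$ for small $|r|$. Thus $\psi$ is continuous and
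$E_{\theta(0)}(e^{r\psi}+e^{-r\psi}-2)=0$, which forces $\psi=0$.

It follows that any nonzero intersection of score spaces becomes strictly smaller when we intersect
it with a suitable further score space. Hence $\kappa\le d+1$, and $\kappa\le d$ if some two score
spaces meet in dimension at most $d-2$. Clearly $\kappa\ge2$.

It remains to consider $d\ge2$ when every two score spaces meet in dimension at least $d-1$. Take
distinct score spaces $S_1$ and $S_2$. Put $C=S_1\cap S_2$ and $W=S_1+S_2$, which have dimensions
$d-1\ge1$ and $d+1$. Some score space $S_3$ does not contain $C$. It meets $S_1$ and $S_2$ in
different hyperplanes of $S_3$, so $S_3\subset W$. If a score space $S$ were not contained in $W$,
then $S\cap W$ would have dimension at most $d-1$, and so would equal $S\cap S_i$ for $i=1,2,3$.
This would give $C=S\cap W\subset S_3$, a contradiction. So all the scores lie in $W$.

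\medskip
\noindent{\it Proof of (b).}
If $\tau$ is a period, then $\bt$ is not identifiable on $N_\tau^J$, which has positive measure.

Suppose that there is no period. Let $\mathcal F_j$ be the collection of functions
$\ell(y;\theta_s)-\ell(y;\theta_1)$ on $\Theta^j$, for $y\in\cY$ and $2\le s\le j$. Two $j$-tuples
satisfy \eqref{eq:equiv} if and only if every member of $\mathcal F_j$ agrees on them. The common
kernel of the differentials consists of the $(w_1,\dots,w_j)$ for which
$w_s\cdot\nabla\ell(\cdot;\theta_s)$ does not depend on $s$. It is therefore isomorphic to
$S(\theta_1)\cap\dots\cap S(\theta_j)$.

For $j=\kappa$ this kernel is zero at some point. We can thus choose $\kappa d$ members of
$\mathcal F_\kappa$ that form a map $\Psi:\Theta^\kappa\to\RR^{\kappa d}$ whose Jacobian is nonzero
somewhere, and hence almost everywhere. By Sard's theorem the critical values of $\Psi$ form a null
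set. Its preimage is also null, because $\Psi$ is a local diffeomorphism off a null set. So the fiber
of $\Psi$ through almost every point consists of regular points, and is discrete and countable.

Consequently, for almost every $(\theta_1,\dots,\theta_\kappa)$, only countably many functions $\tau$
have $\theta_1,\dots,\theta_\kappa\in N_\tau$. If $\bt$ is not identifiable, then
$\theta_{\kappa+1}\in N_\tau$ for one of these with $\tau\ne0$. Each such $N_\tau$ is null. The set
where $\bt$ is not identifiable is measurable, being the projection of the locally closed set of
distinct equivalent pairs. By Fubini's theorem it is null.

\medskip
\noindent{\it Proof of (c).}
Since $J<\kappa$, the differentials of $\mathcal F_J$ have maximal rank $r<Jd$. Choose $r$ members
whose differentials are independent at some point, and hence on an open set of full measure. On this
set the differential of every other member lies in their span. So all members are constant on the
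local level manifolds of the chosen ones, and these manifolds have dimension $Jd-r\ge1$.

\medskip
\noindent{\it Proof of (d).}
Let $\tau$ be a period. For $\theta\in N_\tau$, let $\tilde\theta\ne\theta$ be the parameter of
$e^\tau f(\cdot;\theta)$. On a subset of $N_\tau$ of positive measure, $\tilde\theta$ lies in a
single chart $\chi$. There $\tilde\theta$ agrees with the analytic map
$$
\varphi(\theta)=\chi^{-1}\big((\ell(y_i;\theta)+\tau(y_i))_{i\le d}\big),
$$
whose domain is open. Some component of the domain meets this subset in positive measure. On that
component, analyticity gives $\ell(y;\varphi(\theta))=\ell(y;\theta)+\tau(y)$ for all $y$.
Differentiation gives $S(\theta)\subset S(\varphi(\theta))$, and both spaces have dimension $d$.
Hence $\theta\mapsto S(\theta)$ is not one-to-one. This proves the first statement.

For the second, let the ambient family have statistic $T$, cumulant function $A$ and open natural
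parameter space $\Omega$. A period has the form $\tau=t\cdot T-c$. The function
$A(p(\theta)+t)-A(p(\theta))-c$ is analytic on the open set
$O=\{\theta\in\Theta:p(\theta)+t\in\Omega\}$. It vanishes on $N_\tau\subset O$, and hence on some
component $O_1$ of $O$. If $\theta\in\Theta$ is a limit of points of $O_1$, Fatou's lemma gives
$A(p(\theta)+t)\le A(p(\theta))+c<\infty$. So $\theta\in O$, and then $\theta\in O_1$. Thus $O_1$ is
open and closed in $\Theta$, and $E_\theta e^\tau=1$ for all $\theta\in\Theta$. For
$\theta\in N_\tau$ we obtain $E_\theta e^{2\tau}=E_{\tilde\theta}e^\tau=1$. So $e^\tau$ has mean one
and variance zero, which contradicts $\tau\ne0$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item J. D. Angrist, G. W. Imbens, and D. B. Rubin. Identification of causal effects using
instrumental variables. \emph{Journal of the American Statistical Association}, 91:444--455, 1996.

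\item O. E. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}.
Wiley, 1978.

\item K. Beppu and K. Morikawa. Verifiable identification condition for nonignorable nonresponse
data with categorical instrumental variables. arXiv:2304.02270, 2023.

\item M. Casalis. The $2d+4$ simple quadratic natural exponential families on $\RR^d$.
\emph{The Annals of Statistics}, 24:1828--1854, 1996.

\item H. Chen, P. Ding, Z. Geng, and X. H. Zhou. Semiparametric inference of the complier average
causal effect with nonignorable missing outcomes. arXiv:1409.0895, 2014.

\item H. Chen, Z. Geng, and X. H. Zhou. Identifiability and estimation of causal effects in
randomized trials with noncompliance and completely nonignorable missing data. \emph{Biometrics},
65:675--682, 2009.

\item C. E. Frangakis and D. B. Rubin. Addressing complications of intention-to-treat analysis in
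the combined presence of all-or-none treatment-noncompliance and subsequent missing outcomes.
\emph{Biometrika}, 86:365--379, 1999.

\item A. R. Gallant and D. W. Nychka. Semi-nonparametric maximum likelihood estimation.
\emph{Econometrica}, 55:363--390, 1987.

\item A. Guo, J. Zhao, and R. Nabi. Sufficient identification conditions and semiparametric
estimation under missing not at random mechanisms. arXiv:2306.06443, 2023.

\item K. Imai. Statistical analysis of randomized experiments with non-ignorable missing binary
outcomes: an application to a voting experiment. \emph{Journal of the Royal Statistical Society,
Series C}, 58:83--104, 2009.

\item S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\item W. Miao, P. Ding, and Z. Geng. Identifiability of normal and normal mixture models with
nonignorable missing data. \emph{Journal of the American Statistical Association}, 111:1673--1683,
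2016.

\item W. Miao, E. Tchetgen Tchetgen, and Z. Geng. Identification and doubly robust estimation of
data missing not at random with a shadow variable. arXiv:1509.02556, 2015 version.

\item K. Morikawa, Y. Kano, and S. Sugasawa. On ignorability beyond missing at random:
completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278, 2026.

\item G. Tang, R. J. A. Little, and T. E. Raghunathan. Analysis of multivariate missing data with
nonignorable nonresponse. \emph{Biometrika}, 90:747--764, 2003.

\item S. Wang, J. Shao, and J. K. Kim. An instrumental variable approach for identification and
estimation with nonignorable nonresponse. \emph{Statistica Sinica}, 24:1097--1116, 2014.

\item H. Whitney. On singularities of mappings of Euclidean spaces. I. \emph{Annals of Mathematics},
62:374--410, 1955.

\item J. Zhao and J. Shao. Semiparametric pseudo-likelihoods in generalized linear models with
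nonignorable missing data. \emph{Journal of the American Statistical Association}, 110:1577--1590,
2015.

\item S. Zuo, P. Ding, and F. Yang. Identifiability of the instrumental variable model with the
treatment and outcome missing not at random. \emph{Journal of Machine Learning Research},
27(165):1--65, 2026.
\end{list}

\section*{Acknowledgment of Methods}

The dimension count for Theorem \ref{thm:main}(a), and the use of one further stratum to remove the
remaining solutions in Theorem \ref{thm:analytic}(b), adapt ideas from the identification of
dynamical systems by several experiments. See E. D. Sontag, \emph{For differential equations with
$r$ parameters, $2r+1$ experiments are enough for identification} (arXiv:math/0111135), and
A. Ovchinnikov, A. Pillay, G. Pogudin and T. Scanlon, \emph{Multi-experiment parameter
identifiability of ODEs and model theory} (arXiv:2011.10868).

\end{document}
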